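\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb,mathtools,enumerate,cite}
\let\proof\relax\let\endproof\relax
\usepackage{amsthm}
\usepackage{algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{assumption}{Assumption}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\av}{av}
\DeclareMathOperator{\Lip}{Lip}
\DeclareMathOperator{\dv}{div}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\pr}{pr}

\title{\LARGE\bf Combined Space Partitioning and Network Flow Optimization at Large Scale: Exact Limits for Periodic Multi-Tier Backbones}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
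This paper determines the leading-order cost of jointly partitioning space and routing flows in a large planar system with random generation. Demand is uniform on a torus of side $L$. The endpoints form the unit lattice and have i.i.d.\ supplies bounded away from zero and infinity. They are linked by finitely many nested periodic backbone tiers, whose convex costs and capacities are scaled so that routing competes with reassignment. When the assignment cost is a power $\gamma\ge1$ of the distance, and for any fixed number of commodities, we prove that the optimal cost divided by $L^2(\ln L)^{\gamma/2}$ converges. The limit is the value of a convex stochastic control problem whose time variable is the logarithmic length scale. Each tier acts only above a critical length, which can far exceed its mesh $\ell_j$: this length is $\ell_1^2$ for the first tier and $\max_{l\le j}\ell_l^2/\ell_{l-1}$ for a tier placed over capacitated ones. We deduce a closed formula for quadratic costs without capacities. We also show that the top tier of an $m$-tier capacitated backbone, of mesh $L^\alpha$, has no leading-order effect when $\alpha\ge1-2^{-m}$. For quadratic costs this threshold is sharp.
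\end{abstract}

\section{Introduction}

The operator of a large service network has two ways of correcting a local mismatch between supply and demand. It can move the boundaries of the areas served by its stations, or it can ship the product between stations. In a power system with dispersed generation, for example, consumers can be switched to another substation, and power can be exchanged over a hierarchy of increasingly sparse and strong grids. To plan such a system, one needs to know how much is gained by using the two mechanisms together, and which layers of the hierarchy contribute to the gain.

Laurentin, Coirault, Moulay, Lesage-Landry and Le Ny~\cite{LCMLL} formulated the joint problem by coupling semi-discrete optimal transport (SDOT) with minimum-cost flow (MCF). They established strong duality and gave a distributed algorithm for a given instance. This work studies the optimum of their problem as the system grows. We consider lattice endpoints with independent random supplies on a flat torus, connected by a backbone made of periodic tiers.

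Without a backbone, the question belongs to the theory of random matching. Ajtai, Koml\'os and Tusn\'ady~\cite{AKT} showed that in the plane the typical displacement exceeds the distance between points by the square root of a logarithm. The constant for the quadratic cost was predicted in~\cite{CLPS} and established in~\cite{AST}, and other powers were reduced to a nonlinear Poisson equation in~\cite{AVT}. The closest work is that of Armegioiu, Goldman, Grotto and Trevisan~\cite{AGGT}. They obtain the constant on the torus for every power, through a variational problem for martingales on a Gaussian filtration; the linear cost on the square is treated in~\cite{HWWM}. This type of representation is due to~\cite{AGGT}. The case of our theorem with no backbone is the lattice counterpart of their result, and we claim no novelty for it.

On the network side, effective costs for convex flows on periodic and random graphs are derived in~\cite{Aldous,GKMP,GMP}, for macroscopic patterns of sources and sinks. Random supplies instead create fluxes at all lengths. One might then expect each tier to add its effective cost at every length above its mesh. This is false. A station cannot serve a negative number of consumers, so it can export only its own supply and what other lines bring to it. This constraint limits the rate at which a sparse tier can be loaded, and it changes the leading term of the cost.

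We make three contributions, all for the model of Assumption~\ref{as}. First, we identify the limit of the normalized optimal cost, including the exponent of the length at which each tier becomes active. The result allows hard capacities and commodities coupled through shared arcs. For strongly convex arc costs it also gives the limiting distribution of the flows. Second, we construct flows of nearly optimal cost by one pass through the tiers. Third, we derive an explicit formula for uncapacitated resistive backbones, and a threshold on the mesh of the top tier of a capacitated hierarchy, which is sharp for quadratic costs.

Section~\ref{s:form} describes the model, and Section~\ref{s:char} states the limit theorem. The construction is given in Section~\ref{s:alg} and the two applications in Section~\ref{s:ex}. Section~\ref{s:concl} concludes. The lower bound and the remaining proofs are in the Appendix.

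\section{Problem Formulation}\label{s:form}

Let $L$ tend to infinity along a sequence of integers, and put $\lambda=\sqrt{\ln L}$. The space is the torus $X=\R^2/L\Z^2$, with flat distance $|x-y|$, and the endpoints are $\mathcal S=\Z^2/L\Z^2$. There are $q\ge1$ commodities, e.g., traffic classes. Vectors indexed by commodities are rows, with components marked by a superscript $k$. Endpoint $i$ has a supply $s_i\in\R^q$. The demand for commodity $k$ is the measure $\mu^k=\bar s^k\dd x$, where $\bar s=L^{-2}\sum_is_i$.

The backbone has $m\ge0$ \emph{tiers}, with integer meshes $\ell_1,\dots,\ell_m$. Each mesh divides the next, $\ell_m$ divides $L$, and $\ell_0=1$. Put $\mathcal S_j=\ell_j\Z^2/L\Z^2$, and $Q_j(n)=n+[0,\ell_j)^2$ for $n\in\mathcal S_j$.

Tier $j$ repeats a pattern that does not depend on $L$. The pattern has a finite set $U_j$ of node types, with a distinguished type $o$, and a finite set $A_j$ of arc types $a=(u_a,v_a,z_a)\in U_j\times U_j\times\Z^2$. Types from different tiers are regarded as distinct. For each $n\in\mathcal S_j$, the tier has nodes $(u,n)$, $u\in U_j$, and arcs from $(u_a,n)$ to $(v_a,n+\ell_jz_a)$, $a\in A_j$. The node $(o,n)$ is the endpoint $n$ and is called a \emph{gateway}. The other nodes are \emph{junctions}. They belong only to tier $j$ and have no supply or demand.

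We write the flow on an arc of tier $j$ as $p_{a,n}=\lambda\ell_jf_{a,n}\in\R^q$. Let $d_j(i)$ be the net flow leaving endpoint $i$ through the arcs of tiers $j,\dots,m$, with $d_{m+1}=0$. Given $\gamma\ge1$, the value $\mathrm{OPT}_L$ is the infimum, over flows and measurable maps $T^k:X\to\mathcal S$, of
\begin{subequations}\label{P}
\begin{align}
&\sum_k\int_X|x-T^k(x)|^\gamma\dd\mu^k
+\lambda^\gamma\sum_j\ell_j^2\sum_{\substack{a\in A_j\\ n\in\mathcal S_j}}c_a(f_{a,n})\label{obj}\\
&\text{s.t. }\ (T^k_\#\mu^k)_i=s_i^k-d_1^k(i)\quad\forall\,i,k,\label{load}\\
&\qquad\text{flow is conserved at every junction},\label{junc}\\
&\qquad f_{a,n}\in K_a\quad\forall\,a,n.
\end{align}
\end{subequations}
For $q=1$ this is the problem of~\cite{LCMLL}, with infinite flow limits allowed.

\begin{assumption}\label{as}
The data satisfy the following conditions.
\begin{enumerate}[(a)]
\item The $s_i$ are i.i.d., with a fixed law of mean $\mathbf 1=(1,\dots,1)$ and positive definite covariance $\Sigma$. Their components lie in an interval $[s_-,s_+]\subset(0,\infty)$.
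\item $\ln\ell_j/\ln L\to\alpha_j\in[0,1)$. Each pattern, repeated over $\Z^2$, is connected when arc directions are ignored.
\item The functions $c_a:\R^q\to[0,\infty)$ are fixed and convex, with $c_a(0)=0$.
\item For some $m_0\in\{0,\dots,m\}$, the tiers $j\le m_0$ are \emph{capacitated}: each $K_a$ is a fixed compact convex set with $0$ in its interior. The tiers $j>m_0$ are \emph{uncapacitated}: $K_a=\R^q$ and $C^{-1}|f|^2-C\le c_a(f)\le C(1+|f|^2)$ for some $C>0$.
\end{enumerate}
\end{assumption}

Zero flows are always feasible. Since $\mu^k$ has no atoms and $\mathcal S$ is finite, every randomized assignment can be replaced by a map with the same loads and cost~\cite{DWW}. We use this fact freely.

The scaling makes the two terms of~\eqref{obj} comparable. Without a backbone, consumers are displaced by about $\lambda$, which corresponds to a flux $\lambda$ per unit width. An arc of tier $j$ accounts for a width $\ell_j$ and an area $\ell_j^2$. When $\gamma=2$ and $c_a(f)=r_a|f|^2$, the scale factors cancel and the arc cost is the resistive loss $r_a|p_{a,n}|^2$.

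The \emph{normalized cost} is~\eqref{obj} divided by $L^2\lambda^\gamma$, and $V_L$ is its infimum. For functions on $X$ we write $\av g=L^{-2}\int_Xg$ and $\|g\|_b=(\av|g|^b)^{1/b}$. We put $f_a(x)=f_{a,n}$ on $Q_j(n)$ and $\mathbf f_j=(f_a)_{a\in A_j}$. Unless stated otherwise, limits as $L\to\infty$ hold in probability, and w.h.p.\ means with probability tending to one. Constants $C$ do not depend on $L$.

\section{Characterization of the Optimal Cost}\label{s:char}

\subsection{The Limit Problem and its Dual}

Define the \emph{loading length} of tier $j$ by
\[
\hat\ell_j=\begin{cases}\ell_j^2/\ell_{j-1},&j\le m_0+1,\\ \ell_j,&j>m_0+1.\end{cases}
\]
To interpret the first case, note that a gateway can inject only $O(\lambda\ell_{j-1})$ into tiers $j$ and above. Building up a flow $\lambda\ell_j$ thus takes about $\ell_j/\ell_{j-1}$ gateways, spaced $\ell_j$ apart. Let $\beta_0=0$, $\tau_0=1$, and
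\begin{equation}\label{beta}
\beta_j=\max_{1\le l\le j}\ \lim_{L\to\infty}\frac{\ln\hat\ell_l}{\ln L},\qquad \tau_j=(1-\beta_j)_+ .
\end{equation}
Then $\beta_j\ge\alpha_j$ and $\tau_0\ge\tau_1\ge\dots\ge\tau_m$.

For $f=(f_a)_{a\in A_j}$, put
\begin{gather*}
W_j(f)=\sum_ac_a(f_a),\qquad \Phi f=\sum_az_af_a\in\R^{2\times q},\\
(\partial f)_u=\sum_{a:u_a=u}f_a-\sum_{a:v_a=u}f_a,
\end{gather*}
and let $\mathcal C_j=\{f\in\prod_{a\in A_j}K_a:\partial f=0\}$. Repeating $f\in\mathcal C_j$ periodically gives a flow conserved at all nodes, with normalized cost $W_j(f)$ and mean flux $\Phi f$. For $2\times q$ matrices, with the Frobenius product $\langle\cdot,\cdot\rangle$, define
\[
h(J)=\sum_k|J^k|^\gamma,\quad H_j(E)=\sup_{f\in\mathcal C_j}\{\langle E,\Phi f\rangle-W_j(f)\}.
\]
The function $H_j$ is finite, convex and nonnegative, and $H_j(0)=0$. Let $h^*$ be the convex conjugate of $h$.

Let $w$ be a row-valued Gaussian white noise on $[0,1]\times[0,\pi)$ with covariance $\Sigma\dd t\dd\theta/(2\pi^2)$. Let $(\mathcal F_t)$ be its completed filtration in the first variable, and $e_\theta=(\cos\theta,\sin\theta)^\top$. The point $(t,\theta)$ represents the Fourier modes of the supply with wavelength $L^{1-t}$ and direction $e_\theta$. For a predictable field $Z(t,\theta)$ of $q\times q$ matrices, set
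\[
I(Z)=\int e_\theta\,w(\mathrm dt,\mathrm d\theta)\,Z(t,\theta)\in\R^{2\times q},\qquad G=I(\mathrm{Id}).
\]
Let $\mathcal P^b$ be the space of those $I(Z)$ with $\E(\int|Z|^2)^{b/2}<\infty$. We write $Y_t=\E[Y\mid\mathcal F_t]$, and $Y^\perp$ for $Y$ with each column rotated by $\pi/2$. Elements of $\mathcal P^b$ model gradient fields, and their rotations model divergence-free fields.

With $\nu=\max(2,\gamma)$, the limit problem is
\begin{equation}\label{V}
V=\inf\E\Big[h\Big(J_0+G+Y^\perp-\sum_j\Phi F_j\Big)+\sum_jW_j(F_j)\Big].
\end{equation}
The infimum is over constants $J_0\in\R^{2\times q}$, over $Y\in\mathcal P^\nu$, and over $\mathcal C_j$-valued variables $F_j\in L^\nu(\mathcal F_{\tau_j})$. The argument of $h$ is the flux left to the reassignment of consumers. The meshes enter only through an information constraint: the flow of tier $j$ must be chosen by time $\tau_j$.

\begin{proposition}\label{p:dual}
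Under Assumption~\ref{as}, $V$ is the maximum over $N\in\mathcal P^{\nu/(\nu-1)}$ of
\begin{equation}\label{D}
\mathcal D(N)=\E\Big[\langle N,G\rangle-h^*(N)-\sum_jH_j(N_{\tau_j})\Big].
\end{equation}
The supremum over bounded $N$ in this space is also $V$.
\end{proposition}

The proof is in Appendix~\ref{a:dual}. The variable $N$ models the gradient of the endpoint prices, of which tier $j$ sees only the long-wave part $N_{\tau_j}$.

\subsection{Convergence of the Cost and of the Flows}

\begin{theorem}\label{t:main}
Under Assumption~\ref{as},
\[
\frac{\mathrm{OPT}_L}{L^2(\ln L)^{\gamma/2}}\longrightarrow V
\]
in probability and in mean.

Suppose also that all $c_a$ are strongly convex. Then, along all minimizing sequences of~\eqref{V}, $F_j$ converges in $L^2$ to the same limit $F_j^*$. For any feasible solutions of~\eqref{P} whose normalized cost tends to $V$, the empirical distribution of $(f_{a,n})_{a\in A_j}$ over $n\in\mathcal S_j$ converges weakly, in probability, to the law of $F_j^*$.
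\end{theorem}

The upper bound is Proposition~\ref{p:up} below. The lower bound is proved in Appendix~\ref{a:low}, and the proof is completed in Appendix~\ref{a:end}.

\section{Multiscale Algorithm}\label{s:alg}

In this section we turn a control for~\eqref{V} into a solution of~\eqref{P}. Realizing martingale increments on separated frequency bands is a classical device; see~\cite{Bourgain}.

\subsection{Spatial Realization of the Controls}

A \emph{box} is a set $B=(t,t']\times\Theta$, where $0<t<t'<1$ and $\Theta\subset[0,\pi)$ is an interval. It starts at $t$ and ends at $t'$. The words ``before'' and ``after'' are always meant strictly. Put $\Gamma_B=\int_Be_\theta\,w(\mathrm dt,\mathrm d\theta)$.

A \emph{cylinder variable before $t$} is a bounded Lipschitz function of finitely many $\Gamma_B$ whose boxes end before $t$. For $t=0$ it is a constant. Refining the angular intervals shows that these $\Gamma_B$ generate $\mathcal F_t$ up to null sets. Cylinder variables are therefore dense in $L^b(\mathcal F_t)$ for $b<\infty$.

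We call $Y=\sum_{B\in\mathcal B}\Gamma_BZ_B$ \emph{simple} if $\mathcal B$ is finite, each $Z_B$ is a $q\times q$ cylinder variable before the start of $B$, and no $\tau_j$ lies in the closed time interval of a box of $\mathcal B$. Simple elements are dense in $\mathcal P^b$ for $1<b<\infty$, by the density of step integrands and the Burkholder--Davis--Gundy inequality. If $Y$ is simple, so is $Y_{\tau_j}$, which is the sum over the boxes ending before $\tau_j$.

With a box we associate the frequencies $\hat B=\{\omega\in\Z^2:\omega=\pm L^te_\theta,\ (t,\theta)\in B\}$ and the row-valued field
\begin{gather*}
g_B(x)=\frac1\lambda\sum_{i\in\mathcal S}\kappa_B(x-i)(s_i-\mathbf 1),\\
\kappa_B(x)=-\sum_{\omega\in\hat B}\frac{\cos(2\pi\omega\cdot x/L)}{4\pi^2|\omega|^2}.
\end{gather*}
If a variable $Z$ is given as a function of finitely many $\Gamma_B$, then $Z^L(x)$ denotes the same function of the $\nabla g_B(x)$. The \emph{potential} of a simple $Y$ is $\phi_Y=\sum_{B\in\mathcal B}g_BZ_B^L$.

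Finally, let $s(x)=s_i$ on $i+[0,1)^2$, let $\eta$ be a standard mollifier of radius $\sqrt\lambda$, and put
\begin{equation}\label{GL}
G^L=\lambda^{-1}\nabla\Delta^{-1}(s*\eta-\bar s).
\end{equation}

\begin{lemma}\label{l:fields}
Let $Z$ be a cylinder variable and $Y$ be simple. There is $\delta>0$ for which the following statements hold.
\begin{enumerate}[(i)]
\item If $Z$ is a cylinder variable before $t$, then $\Lip Z^L\le L^{t-1-\delta}$ w.h.p.
\item $\|\nabla\phi_Y-Y^L\|_\infty\to0$. If all $B\in\mathcal B$ end before $t$, then $\Lip Y^L\le L^{t-1-\delta}$ w.h.p. If they all start after $t$, then $\|\phi_Y\|_\infty\le L^{1-t-\delta}$ w.h.p.
\item For finitely many boxes and any locally Lipschitz $\Psi$ whose gradient has polynomial growth,
\[
\av\Psi\big(G^L,(\nabla g_B)_B\big)\to\E\Psi\big(G,(\Gamma_B)_B\big).
\]
\end{enumerate}
Here $\delta$ may depend on $Z$, $Y$ and $t$.
\end{lemma}

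The proof is in Appendix~\ref{a:fields}.

\subsection{Construction of the Flows and of the Partition}

By connectedness, we can fix in each pattern a path from $(u,0)$ to $(o,0)$ for each $u$, and paths from $(o,0)$ to the next gateway along each axis. We use translates of these paths, subtracting flow on arcs traversed backwards. Each arc lies on a bounded number of translates. In particular, a flow on the square grid $\mathcal S_j$ can be routed through tier $j$. Algorithm~\ref{alg} uses these paths to spread the injections of each tier over the tier below.

\begin{algorithm}[ht]
\caption{Top-down flow construction}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} supplies; cylinder variables $F_j=(F_a)_{a\in A_j}$
\FOR{$j=m,\dots,1$}
\STATE\label{L1} $f_{a,n}\gets F_a^L(n)$ for $a\in A_j$, $n\in\mathcal S_j$
\STATE\label{L2} Move the imbalance of each junction $(u,n)$ to the gateway $n$, along the fixed path
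\STATE\label{L3} If $j<m$, then for each $n'\in\mathcal S_{j+1}$, let every $n\in\mathcal S_j\cap Q_{j+1}(n')$ send $(\ell_j/\ell_{j+1})^2d_{j+1}(n')$ to $n'$ through tier $j$, along a monotone grid path within distance $2\ell_j$ of the segment $[n,n']$
\ENDFOR
\STATE Solve the SDOT problems with loads $s_i-d_1(i)$
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{p:up}
Under Assumption~\ref{as}, for every $\eps>0$ there are inputs $F_j$, independent of $L$, for which Algorithm~\ref{alg} returns w.h.p.\ a feasible solution of normalized cost at most $V+\eps$.
\end{proposition}

\begin{proof}
\emph{Choice of the control.} The objective in~\eqref{V} is continuous in $L^\nu$ on its feasible set. Starting from a nearly optimal control, approximate $Y$ by a simple element and $F_j$ by a cylinder variable before $\tau_j$. Project the latter onto $\mathcal C_j$ and multiply it by a constant slightly below one. We obtain a control of value at most $V+\eps/2$. In it, each $F_j$ is a $\mathcal C_j$-valued cylinder variable before $\tau_j$, at a positive distance from the complement of $\prod_aK_a$.

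If $\tau_l=0$, then $F_l$ is constant. Otherwise $\tau_l-1=-\beta_l$, while $\hat\ell_j\le L^{\beta_l+o(1)}$ for $j\le l$. By Lemma~\ref{l:fields}(i), there is thus $\delta>0$ such that w.h.p.
\begin{equation}\label{slow}
\lambda\Lip F_l^L\le L^{-\delta}/\hat\ell_j\qquad(1\le j\le l\le m).
\end{equation}
We work on this event.

\emph{Backbone cost.} Since $\partial F_j=0$, after Line~\ref{L1} the net outflow of each node into tier $j$ has norm at most $C\lambda\ell_j^2\Lip F_j^L\le CL^{-\delta}\ell_j$. Hence Line~\ref{L2} changes $\mathbf f_j$ by $O(L^{-\delta})$ uniformly, and it enforces~\eqref{junc}.

Let $f_a^0$ be the step functions set on Line~\ref{L1}, and put
\begin{equation}\label{thick}
D_j(x)=\sum_{a\in A_j}z_a\int_0^1f_a^0(x-t\ell_jz_a)\dd t .
\end{equation}
Then $\|D_j-\Phi F_j^L\|_\infty\to0$, and in the sense of distributions
\[
\dv D_j(x)=\ell_j^{-1}\sum_{a\in A_j}\big(f_a^0(x)-f_a^0(x-\ell_jz_a)\big).
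\]
On $Q_j(n)$, the constant $\lambda\ell_j^2\dv D_j$ is therefore the total outflow of the nodes $(u,n)$, which Line~\ref{L2} moves to the gateway. Line~\ref{L3} replaces $d_{j+1}(n')$ by equal shares at the gateways of $Q_{j+1}(n')$. Descending induction, together with $|\dv D_l|\le C\Lip F_l^L$ and~\eqref{slow}, gives on $Q_j(n)$
\begin{equation}\label{dj}
d_j(n)=\lambda\ell_j^2\sum_{l\ge j}\dv D_l,\qquad |d_j(n)|\le CL^{-\delta}\frac{\ell_j^2}{\hat\ell_j}.
\end{equation}

On Line~\ref{L3}, a grid edge at distance $t\ell_j$ from $n'$ is used by a fraction $O(1/(1+t))$ of the gateways of $Q_{j+1}(n')$. This line thus changes each $p_{a,n}$ by at most $C\max|d_{j+1}|$. The sum of the squared changes is at most
\[
C(L/\ell_{j+1})^2(\ln L)\max|d_{j+1}|^2 .
\]
If tier $j$ is capacitated, \eqref{dj} gives $|d_{j+1}|\le CL^{-\delta}\ell_j$. Then $\|\mathbf f_j-F_j^L\|_\infty\to0$, and the capacities are respected for large $L$. Otherwise $|d_{j+1}|\le CL^{-\delta}\ell_{j+1}$. The sum above is then at most $C\lambda^2L^{2-2\delta}$, so $\|\mathbf f_j-F_j^L\|_2\to0$. In both cases, convexity, the growth bound and Lemma~\ref{l:fields}(iii) yield
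\begin{equation}\label{netcost}
\av W_j(\mathbf f_j)\to\E W_j(F_j).
\end{equation}
The left side is the normalized cost of tier $j$.

\emph{Assignment cost.} By~\eqref{dj}, $|d_1|\le CL^{-\delta}$, so all loads are at least $s_-/2$ for large $L$. Let $d(x)=d_1(i)$ on $i+[0,1)^2$. There is a flow on the unit grid, bounded by $\max|d_1|$, that spreads each $d_1(n)$ evenly over $Q_1(n)$. Applying formula~\eqref{thick} to this auxiliary flow, and using~\eqref{dj}, we find a field $D$ with
\[
\lambda\dv D=d,\qquad\Big\|D-\sum_jD_j\Big\|_\infty\to0 .
\]
Put $\rho=(s-d)*\eta$ and
\[
J=J_0+G^L+\big((\nabla\phi_Y)^\perp-D\big)*\eta .
\]
These fields are smooth, and $\lambda\dv J=\rho-\bar s$. By Lemma~\ref{l:fields}(i)--(ii), $J$ differs from $J_0+G^L+(Y^L)^\perp-\sum_j\Phi F_j^L$ by $o(1)$ uniformly.

Let $\rho_t^k=(1-t)\rho^k+t\bar s^k$. As in~\cite{DM}, the flow of the velocity field $\lambda J^k/\rho_t^k$ carries $\rho^k\dd x$ to $\mu^k$. By Jensen's inequality, its transport cost is at most
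\begin{equation}\label{moser}
\lambda^\gamma\int_X|J^k|^\gamma\min(\rho^k,\bar s^k)^{1-\gamma}\dd x .
\end{equation}
The weight in~\eqref{moser} is bounded. It tends to $1$ in $\|\cdot\|_2$, because $s*\eta(x)$ has mean $\mathbf 1$ and variance $O(1/\lambda)$. By Lemma~\ref{l:fields}(iii), $\av|J|^{2\gamma}$ is bounded in probability, and $\av h(J)$ tends to the first term of~\eqref{V}.

Finally, $\rho^k\dd x$ is obtained from the endpoint loads by moving mass a distance at most $\sqrt\lambda+2=o(\lambda)$. The triangle inequality for the Wasserstein distance and~\eqref{netcost} complete the proof.
\end{proof}

\section{Examples}\label{s:ex}

We now evaluate the limit for resistive networks, and then determine when the top tier of a hierarchy is useful.

\subsection{Resistive Backbones}

Let $\gamma=2$, $m_0=0$ and $c_a(f)=r_a|f|^2$ with $r_a>0$. Then $H_j(E)=\frac14\tr(E^\top M_jE)$ for a symmetric $2\times2$ matrix $M_j$, the effective conductivity of pattern $j$. For a square grid with resistances $r$, it equals $r^{-1}\mathrm{Id}$.

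\begin{corollary}\label{c:quad}
In this case $\beta_j=\max(2\alpha_1,\alpha_j)$, and
\[
\frac{\mathrm{OPT}_L}{L^2\ln L}\to\frac{\tr\Sigma}{2\pi}\int_0^1\det\Big(\mathrm{Id}+\sum_{j:\beta_j<t}M_j\Big)^{-1/2}\dd t .
\]
\end{corollary}

\begin{proof}
Put $M(t)=\mathrm{Id}+\sum_{j\ge1:\,\tau_j>t}M_j$ and $b(t,\theta)=e_\theta^\top M(t)e_\theta$. Since $h^*(E)=|E|^2/4$, the It\^o isometry gives
\[
\mathcal D(I(Z))=\frac1{2\pi^2}\E\int\Big[\tr(\Sigma Z)-\frac b4\tr(Z^\top\Sigma Z)\Big]\dd t\dd\theta .
\]
The integrand is maximal at $Z=(2/b)\mathrm{Id}$, with value $\tr\Sigma/b$. Now use $\int_0^\pi b^{-1}\dd\theta=\pi/\sqrt{\det M(t)}$ and replace $t$ by $1-t$.
\end{proof}

For one commodity of variance $\sigma^2$ and one square grid of mesh $L^{\alpha+o(1)}$, this reads
\begin{equation}\label{one}
\mathrm{OPT}_L\sim\frac{\sigma^2}{2\pi}\Big(1-\frac{(1-2\alpha)_+}{1+r}\Big)L^2\ln L .
\end{equation}
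A single grid of mesh $\sqrt L$ therefore saves nothing at leading order, however small its resistance $r$.

For mesh one, we can compare~\eqref{one} with the sequential method that assigns each consumer to the nearest endpoint and then routes optimally. Its assignment cost is $O(L^2)$. Its expected routing cost is $r\sigma^2$ times the sum of the inverse nonzero eigenvalues of the grid Laplacian, hence asymptotic to $r\sigma^2L^2\ln L/(2\pi)$. Joint optimization thus divides the leading-order cost by $1+r$.

\subsection{Capacitated Hierarchies}

\begin{corollary}\label{c:tiers}
Let Assumption~\ref{as} hold, with $m\ge1$.
\begin{enumerate}[(a)]
\item If $\beta_m\ge1$, deleting tier $m$ leaves $V$ unchanged.
\item If $\beta_m<1$, $\gamma=2$ and all $c_a(f)=r_a|f|^2$ with $r_a>0$, deleting tier $m$ strictly increases $V$.
\item Suppose that tiers $1,\dots,m-1$ are capacitated. For a given $\alpha_m$, the least possible value of $\beta_m$ is $\beta=\alpha_m/(1-2^{-m})$. It is attained by $\alpha_j=(1-2^{-j})\beta$.
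\end{enumerate}
\end{corollary}

\begin{proof}
(a) Here $N_{\tau_m}=N_0=0$, so the last term of~\eqref{D} vanishes.

(b) By connectedness, every $E$ equals $\Phi f$ for some $f$ with $\partial f=0$. Small multiples of $f$ show that $H_m(E)>0$ for $E\ne0$.

Let $N$ maximize~\eqref{D}. After the deletion, the value is at least $V+\E H_m(N_{\tau_m})$. It suffices to rule out $N_{\tau_m}=0$. In that case, changing the sign of $w$ on $[0,\tau_m]\times[0,\pi)$ turns $N$ into another maximizer. By concavity we may average the two, so that $N$ and all $N_{\tau_j}$ are invariant under this change. The variable $G_{\tau_m}$ changes sign. The functions $h^*$ and $H_j$ have Lipschitz gradients, by strong convexity. Their contributions to the derivative of $\mathcal D$ at $N$ in the direction $G_{\tau_m}$ vanish by symmetry. This derivative is then $\E|G_{\tau_m}|^2>0$, a contradiction.

(c) With $\alpha_0=0$, \eqref{beta} gives $\alpha_j\le(\beta_m+\alpha_{j-1})/2$. By induction $\alpha_m\le(1-2^{-m})\beta_m$. The stated exponents give equality at every step. They are realized by taking $L$ and the meshes to be powers of two.
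\end{proof}

For quadratic costs, the top tier of a capacitated hierarchy can thus be made useful at leading order exactly when $\alpha_m<1-2^{-m}$. One, two and three tiers support meshes up to $L^{1/2}$, $L^{3/4}$ and $L^{7/8}$, these exponents being excluded. The thresholds do not depend on the patterns, the resistances or the sets $K_a$.

\section{Conclusion}\label{s:concl}

We have identified the leading-order optimum of combined space partitioning and flow routing, for independent supplies on a planar lattice torus with a periodic multi-tier backbone. A tier affects the limit through its effective cost and through the exponent of the length over which it can be loaded. The second quantity comes from the nonnegativity of the loads and from the capacities of the lower tiers. We give no rate of convergence. Rates, random backbones and correlated generation are left open.

\appendix

\subsection{Proof of Proposition~\ref{p:dual}}\label{a:dual}

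For $J\in L^\nu(\mathcal F_1;\R^{2\times q})$, let
\[
\Xi(J)=\inf_{(F_j)}\E\Big[h\Big(J-\sum_j\Phi F_j\Big)+\sum_jW_j(F_j)\Big],
\]
with $F_j$ as in~\eqref{V}. This function is convex and satisfies $0\le\Xi(J)\le\E h(J)$, so it is continuous. The number $V$ is its infimum on $G+\mathcal V$, where $\mathcal V=\{J_0+Y^\perp\}$. By Fenchel--Rockafellar duality~\cite[Theorem~1.9]{Villani},
\[
V=\max_N\{\E\langle N,G\rangle-\Xi^*(N)\},
\]
where $N\in L^{\nu/(\nu-1)}$ ranges over the annihilator of $\mathcal V$.

In the supremum defining $\Xi^*$, take $J-\sum_j\Phi F_j$ as a new variable. The supremum then separates. We have $\E\langle N,\Phi F_j\rangle=\E\langle N_{\tau_j},\Phi F_j\rangle$. Maximizing pointwise~\cite[Theorem~14.60]{RW} gives
\[
\Xi^*(N)=\E h^*(N)+\sum_j\E H_j(N_{\tau_j}).
\]

For $1<b<\infty$, every centred variable in $L^b(\mathcal F_1)$ is a stochastic integral against $w$, with integrand in $L^b$ of $L^2(\mathrm dt\,\mathrm d\theta)$~\cite{NVW}. Decomposing the integrand along $e_\theta$ and $e_\theta^\perp$ gives $N=\E N+I(Z)+I(Z')^\perp$. Since $e_\theta\cdot e_\theta^\perp=0$,
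\[
\E\langle N,I(Z'')^\perp\rangle=\frac1{2\pi^2}\E\int\tr(Z'^\top\Sigma Z'')\dd t\dd\theta .
\]
Thus $N$ annihilates $\mathcal V$ exactly when $\E N=0$ and $Z'=0$. This proves the first claim.

Stop the continuous martingale $N_t$ when its norm first reaches a level $\Lambda$. This gives a bounded element of every $\mathcal P^b$. By optional stopping and Jensen's inequality, neither $\E h^*(N)$ nor any $\E H_j(N_{\tau_j})$ increases. The pairing with $G$ converges to $\E\langle N,G\rangle$ as $\Lambda\to\infty$, which proves the second claim.\qed

\subsection{Proof of Lemma~\ref{l:fields}}\label{a:fields}

Let $B$ start at $t$ and end at $t'$. For large $L$, its frequencies satisfy $|\omega|<L/2$, so the corresponding exponentials are orthogonal on $\mathcal S$. For every $x$, the sums over $i$ of $|\kappa_B(x-i)|^2$, $|\nabla\kappa_B(x-i)|^2$ and $|\nabla^2\kappa_B(x-i)|^2$ are therefore at most $CL^{2-2t}$, $C\ln L$ and $CL^{2t'-2}$, respectively.

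The derivatives of $g_B$ of order at most three are bounded deterministically by a power of $L$. Hoeffding's inequality and a union bound on a net of polynomial size show that, for every $\delta>0$, w.h.p.
\begin{gather*}
\|g_B\|_\infty\le L^{1-t+\delta},\qquad\|\nabla g_B\|_\infty\le L^\delta,\\
\|\nabla^2g_B\|_\infty\le L^{t'-1+\delta}.
\end{gather*}
These bounds, for $\delta$ small enough, give (i) and the last two claims of (ii). Moreover,
\[
|\nabla\phi_Y-Y^L|\le C\sum_{B\in\mathcal B}\|g_B\|_\infty\Lip Z_B^L\to0,
\]
because $Z_B$ is a cylinder variable before the start of $B$.

For (iii), orthogonality shows that $\E[\nabla g_B^k(x)\nabla g_{B'}^{k'}(y)^\top]$ equals
\[
\frac{\Sigma_{kk'}}{4\pi^2\ln L}\sum_{\omega\in\hat B\cap\hat B'}\frac{\omega\omega^\top}{|\omega|^4}\cos\frac{2\pi\omega\cdot(x-y)}L .
\]
For $x=y$, comparison with an integral in polar coordinates gives the limit $\frac{\Sigma_{kk'}}{2\pi^2}\int_{B\cap B'}e_\theta e_\theta^\top\dd t\dd\theta$. This is the covariance of $\Gamma_B^k$ and $\Gamma_{B'}^{k'}$. By Parseval's identity, the mean square of the same expression over $(x,y)\in X^2$ is $O(\ln^{-2}L)$.

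Each $\nabla g_B(x)$ is a sum of independent centred terms of size $O(L^{t'-1})$, and all its moments are bounded uniformly. Let $x,y$ be independent uniform points. By the Lindeberg theorem, $(\nabla g_B(x))_B$ and $(\nabla g_B(y))_B$ converge jointly in law to two independent copies of $(\Gamma_B)_B$. If $\Psi$ does not depend on its first argument, the first two moments of $\av\Psi$ thus converge to $\E\Psi$ and $(\E\Psi)^2$. This proves (iii) in that case.

To include $G^L$, write $G^L(x)=\lambda^{-1}\sum_i\nabla\kappa(x-i)(s_i-\mathbf 1)$. Here $\kappa$ is the Green function of $X$ convolved with $\zeta=1_{[0,1)^2}*\eta$. The gradient of the Green function is bounded by $C/|x|$, so $|\nabla\kappa(x)|\le C/(1+|x|)$. Hence all moments of $G^L(x)$ are bounded uniformly in $x$ and $L$.

Let $B=(\eps,1-\eps]\times[0,\pi)$. By Parseval's identity,
\[
\E\|G^L-\nabla g_B\|_2^2=\frac{\tr\Sigma}{4\pi^2\ln L}\sum_{\omega\ne0}\frac{|\hat\zeta(\omega/L)-1_{\hat B}(\omega)|^2}{|\omega|^2}.
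\]
We have $|\hat\zeta(y)-1|\le C\sqrt\lambda|y|$ and $|\hat\zeta(y)|\le\min(1,C/|y|)$, so this is at most $C\eps+o(1)$. Also $\E|G-\Gamma_B|^2\le C\eps$. By the Cauchy--Schwarz inequality and the moment bounds, replacing $G^L,G$ by $\nabla g_B,\Gamma_B$ changes the two sides of (iii) by at most $C\sqrt\eps+o(1)$ in mean. Let $\eps\to0$.\qed

\subsection{Proof of the Lower Bound in Theorem~\ref{t:main}}\label{a:low}

We need a truncation that does not enlarge the Lipschitz constant. It is a quantitative special case of M\"uller's theorem~\cite{Muller}. Gradient truncation is also used for linear matching costs in~\cite{HWWM}.

\begin{lemma}\label{l:trunc}
Let $\phi:X\to\R$ be Lipschitz, $\Lambda>0$, $0<\eps<1$, and $\xi=(|\nabla\phi|-\Lambda)_+$. There is a $\Lambda$-Lipschitz function $\tilde\phi$ with $\|\nabla\tilde\phi-\nabla\phi\|_4\le C(\eps+\eps^{-3}\|\xi\|_4)$, where $C$ depends only on $\Lambda$.
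\end{lemma}

\begin{proof}
Lift all functions to $\R^2$. Let $A$ be the set where the Hardy--Littlewood maximal function of $\xi$ is at most $\eps^3$. Its complement occupies a fraction at most $C\eps^{-12}\|\xi\|_4^4$ of $X$.

Take $x,y\in A$ at distance $R$. The values $\phi(x)$ and $\phi(y)$ differ from the averages of $\phi$ on the discs of radius $\eps R$ around them by at most $\eps R(\Lambda+\eps^3)$. Any disc of this radius centred on $[x,y]$ lies in the disc of radius $2R$ around $x$. The average of $|\nabla\phi|$ on it is thus at most $\Lambda+4\eps$. So the two averages of $\phi$ differ by at most $R(\Lambda+4\eps)$, and $\phi$ is $(\Lambda+C\eps)$-Lipschitz on $A$.

Extend $\phi|_A$ to $X$ with the same constant, taking zero if $A$ is empty. The new gradient equals $\nabla\phi$ a.e.\ on $A$, and differs from it by at most $C+\xi$ elsewhere. Multiply the extension by $\Lambda/(\Lambda+C\eps)$.
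\end{proof}

Fix a bounded $N\in\mathcal P^4$ with $\mathcal D(N)>-\infty$. Let $\mathcal E$ be the set of $2\times q$ matrices whose columns have length at most $\Lambda$. We take $\Lambda=1$ if $\gamma=1$, and otherwise let $\Lambda>0$ be a bound for $|N|$. In both cases $N\in\mathcal E$ a.s., and $h^*$ is Lipschitz on $\mathcal E$. Let $\pr$ be the projection onto $\mathcal E$.

Consider any feasible solution of normalized cost at most $V+1$. It satisfies
\begin{equation}\label{apriori}
\|\mathbf f_j\|_2\le C,\qquad\av|x-T^k(x)|\le C\lambda .
\end{equation}
Fix $0<\eps<1$. We show that its normalized cost is at least $\mathcal D(N)-C\eps-o(1)$. Here and below, $C$ is independent of $\eps$, and the terms $o(1)$ are uniform over these solutions. By Proposition~\ref{p:dual}, this proves the lower bound.

\emph{Step 1: exchange between tiers.} We claim that
\begin{equation}\label{exch}
\sum_{n\in\mathcal S_j}|d_j(n)|\le C\lambda L^2/\hat\ell_j .
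\end{equation}
Let $j\le m_0+1$. The loads in~\eqref{load} are nonnegative, so $d_1^k\le s_+$. The tiers below $j$ are capacitated, so $d_j^k\le s_++C\lambda\ell_{j-1}$. The function $d_j^k$ vanishes outside $\mathcal S_j$, and its sum is zero by~\eqref{junc}. The sum of its absolute values is therefore twice that of its positive part, which is at most $C\lambda\ell_{j-1}L^2/\ell_j^2$.

For $j>m_0+1$, \eqref{apriori} shows that the sum of $|p_{a,n}|$ over tier $l$ is at most $C\lambda L^2/\ell_l$. Summing over $l\ge j$ gives~\eqref{exch}.

\emph{Step 2: prices.} Choose a simple $Y$ with $(\E|Y-N|^4)^{1/4}\le\eps^4$. For $0\le j\le m$, let $\phi_j$ be the potential of $Y_{\tau_j}$, and put $E_j=\pr(Y_{\tau_j}^L)$. Conditional expectation is a contraction and $N_{\tau_j}\in\mathcal E$. Lemma~\ref{l:fields} therefore gives
\begin{equation}\label{Ej}
\|Y_{\tau_j}^L-E_j\|_4\le\eps^4+o(1),\qquad\ell_j\Lip Y_{\tau_j}^L\to0 .
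\end{equation}
For the second claim, either $\tau_j=0$ and $Y_{\tau_j}=0$, or $\tau_j\le1-\alpha_j$. We also have
\begin{equation}\label{gap}
\|\phi_{j-1}-\phi_j\|_\infty/\hat\ell_j\to0\qquad(1\le j\le m).
\end{equation}
Indeed, the difference is zero if $\tau_j=\tau_{j-1}$. Otherwise $\beta_j>\beta_{j-1}$, so $\hat\ell_j=L^{\beta_j+o(1)}$. The difference involves only boxes that start after $\tau_j\ge1-\beta_j$, and Lemma~\ref{l:fields}(ii) applies.

Apply Lemma~\ref{l:trunc} to each component of $\phi_0$, and then mollify at radius $\lambda^2$. By Lemma~\ref{l:fields}(ii), this mollification changes $\nabla\phi_0$ by $o(1)$ uniformly. Using~\eqref{Ej} with $j=0$, we obtain a smooth price function $\psi$ with
\begin{equation}\label{psi}
\begin{gathered}
\nabla\psi\in\mathcal E,\qquad|\nabla^2\psi|\le C\lambda^{-2},\\
\|\nabla\psi-\nabla\phi_0\|_4\le C\eps+o(1).
\end{gathered}
\end{equation}

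For a row-valued function $\phi$ on $X$, define
\[
\Pi_j(\phi)=-\frac1{\lambda L^2}\sum_{n\in\mathcal S_j}\phi(n)\cdot(d_j-d_{j+1})(n).
\]
Multiplying~\eqref{load} by $\psi^k(i)$ and summing gives
\begin{multline}\label{ident}
\frac1{\lambda L^2}\Big(\bar s\cdot\int_X\psi-\sum_is_i\cdot\psi(i)\Big)\\
=\sum_k\frac{\bar s^k}\lambda\av(\psi^k-\psi^k\circ T^k)+\sum_j\Pi_j(\psi).
\end{multline}
By~\eqref{GL} and integration by parts, the left side equals $\av\langle\nabla\psi,G^L\rangle+O(\lambda^{-1/2})$. By~\eqref{psi} and Lemma~\ref{l:fields}, it is at least $\E\langle N,G\rangle-C\eps-o(1)$.

\emph{Step 3: the assignment term.} Let $h_1^*$ be the conjugate of $|\cdot|^\gamma$ on $\R^2$, and let $y$ be a shortest vector from $T^k(x)$ to $x$. Integrating Young's inequality along this segment and using~\eqref{psi}, we get
\[
\frac{\psi^k(x)-\psi^k(T^k(x))}\lambda\le\Big|\frac y\lambda\Big|^\gamma+h_1^*(\nabla\psi^k(x))+\frac{C|y|}{\lambda^2}.
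\]
The last term has average $o(1)$ by~\eqref{apriori}. Also $\bar s\to\mathbf 1$, and
\[
\av h^*(\nabla\psi)\le\av h^*(E_0)+C\eps+o(1).
\]
By Lemma~\ref{l:fields}(iii), $\av h^*(E_0)\to\E h^*(\pr Y)\le\E h^*(N)+C\eps$. The first sum on the right of~\eqref{ident} is thus at most the normalized assignment cost plus $\E h^*(N)+C\eps+o(1)$.

\emph{Step 4: each tier sees only long waves.} Give every node $(u,n)$ the value $\phi(n)$. Since the junctions are balanced, summation by parts yields
\begin{equation}\label{Pi}
\Pi_j(\phi)=\frac{\ell_j^2}{L^2}\sum_{a,n}f_{a,n}\cdot\frac{\phi(n+\ell_jz_a)-\phi(n)}{\ell_j}.
\end{equation}
By Morrey's inequality, the fourth power of the last quotient is at most $C$ times the average of $|\nabla\phi|^4$ on a disc of radius $C\ell_j$ around $n$. With~\eqref{apriori}, this gives $|\Pi_j(\phi)|\le C\|\nabla\phi\|_4$. Hence $\Pi_j(\psi)\le\Pi_j(\phi_0)+C\eps+o(1)$.

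Summation by parts over the tiers gives
\[
\sum_{j=1}^m\Pi_j(\phi_0-\phi_j)=\frac{-1}{\lambda L^2}\sum_{j=1}^m\sum_{n\in\mathcal S_j}(\phi_{j-1}-\phi_j)(n)\cdot d_j(n).
\]
This is $o(1)$ by~\eqref{exch} and~\eqref{gap}. By Lemma~\ref{l:fields}(ii) and~\eqref{Ej}, the quotient in~\eqref{Pi} for $\phi=\phi_j$ equals $z_a^\top Y_{\tau_j}^L(x)+o(1)$, uniformly in $n$ and $x\in Q_j(n)$. Using the first bound in~\eqref{Ej}, we conclude that
\begin{equation}\label{sumPi}
\sum_j\Pi_j(\psi)\le\sum_j\av\langle E_j,\Phi\mathbf f_j\rangle+C\eps+o(1).
\end{equation}

\emph{Step 5: the junctions.} Fix $j\ge1$. There is a Lipschitz map $\chi:\mathcal E\to(\R^q)^{U_j}$, with $\chi_o=0$, such that for all $E\in\mathcal E$ and $f\in\prod_aK_a$,
\begin{equation}\label{corr}
\langle E,\Phi f\rangle+\langle\chi(E),\partial f\rangle\le W_j(f)+H_j(E)+\eps .
\end{equation}
Indeed, $f=0$ satisfies $\partial f=0$ and is interior to $\prod_aK_a$. For each $E$, Lagrange duality thus gives a multiplier for which~\eqref{corr} holds with $\eps=0$. We can normalize it by $\chi_o=0$, since $\sum_u(\partial f)_u=0$. The supremum over $f$ of $\langle E,\Phi f\rangle+\langle\chi,\partial f\rangle-W_j(f)$ is finite and convex in $E$, hence continuous. The same multiplier therefore satisfies~\eqref{corr} near $E$. A finite smooth partition of unity on $\mathcal E$ combines these multipliers.

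For $u\ne o$, constraint~\eqref{junc} reads
\[
(\partial\mathbf f_j(x))_u=\sum_{a:v_a=u}\big(f_a(x-\ell_jz_a)-f_a(x)\big).
\]
Moving the translations onto $\chi(E_j)$, we get
\[
|\av\langle\chi(E_j),\partial\mathbf f_j\rangle|\le C(\Lip\chi)\,\ell_j(\Lip E_j)\|\mathbf f_j\|_1,
\]
which is $o(1)$ by~\eqref{Ej}. Average~\eqref{corr} with $E=E_j(x)$ and $f=\mathbf f_j(x)$. Since $H_j$ is Lipschitz on $\mathcal E$, Lemma~\ref{l:fields}(iii) gives
\[
\av\langle E_j,\Phi\mathbf f_j\rangle\le\av W_j(\mathbf f_j)+\E H_j(N_{\tau_j})+C\eps+o(1).
\]
Inserting this bound, \eqref{sumPi} and Step~3 into~\eqref{ident} shows that the normalized cost is at least $\mathcal D(N)-C\eps-o(1)$.\qed

\subsection{End of the Proof of Theorem~\ref{t:main}}\label{a:end}

Proposition~\ref{p:up} and Appendix~\ref{a:low} give $V_L\to V$ in probability. With zero flows and $J=G^L$, estimate~\eqref{moser} gives $V_L\le C(1+\|G^L\|_\gamma^\gamma)$. The second moment of this bound is uniformly bounded by Appendix~\ref{a:fields}, so the convergence also holds in mean.

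Suppose that the $c_a$ are strongly convex. Taking midpoints shows that two controls within $\eps$ of the infimum in~\eqref{V} satisfy $\E|F_j-F_j'|^2\le C\eps$. This gives the limits $F_j^*$.

The optimal assignment cost is convex in the loads, which are affine in the flows. The same midpoint argument shows that two feasible solutions of normalized cost at most $V_L+2\eps$ satisfy $\|\mathbf f_j-\mathbf f_j'\|_2^2\le C\eps$. Apply this to the given solution and to the solution $\mathbf f_j'$ of Proposition~\ref{p:up}. The latter has $\|\mathbf f_j'-F_j^L\|_2\to0$ and $\E|F_j-F_j^*|^2\le C\eps$. For every bounded $1$-Lipschitz $\Psi$, Lemma~\ref{l:fields}(iii) then gives
\[
|\av\Psi(\mathbf f_j)-\E\Psi(F_j^*)|\le C\sqrt\eps+o(1).
\]
Since $\eps$ is arbitrary, the theorem follows.\qed

\end{document}
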